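# The Accessory Problem without Controllability: Hölder Thresholds for the Hessian of the Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a local minimizer of the generalized problem of Bolza, with a Lagrangian convex in the velocity, endpoint constraints of full rank, and a Hamiltonian of class $C^2$ near a normal extremal. We replace the controllability hypothesis in Zeidan's necessary condition by local uniqueness of the adjoint arc. Let $m\ge1$ be the order of abnormality. If the Hessians of the Hamiltonian and of the endpoint data are $\theta$-Hölder with $1-\theta\le 1/(4000\,m^2\,3^m)$, the accessory functional is nonnegative. If $1-\theta>100\,m/3^m$, this can fail at a unique global minimizer, even when the Hamiltonian is strictly convex in $p$. For $m=1$, every modulus of continuity $o(\log^{-2}(1/s))$ suffices, and the modulus $\log^{-2}(1/s)$ does not.

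*Mathematics Subject Classification.* 49K05, 49K15, 90C31.

*Key Words and Phrases:* Generalized Bolza problem, accessory problem, order of abnormality, unique adjoint arc, Riccati equation, Hölder regularity.

## 1 Introduction

We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } J(x)=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt\quad\text{subject to }\phi(x(0),x(1))=0,$$

where $x\in W^{1,1}([0,1];\mathbb R^n)$ and $L$ may take the value $+\infty$. Its Hamiltonian is
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}.$$

Second-order necessary conditions in terms of $H$ were obtained by Caroff and Frankowska [4], who assumed Lipschitz Hessians and the strengthened Legendre–Clebsch condition. Zeidan [12, Theorem 3.1] removed both assumptions. For $H$ of class $C^2$ she proved that, at a local minimizer, either the accessory functional is nonnegative or the linearized system is not controllable. The size of the defect in controllability is the *order of abnormality* $m$.

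For $m>0$ the accessory functional can be negative even for polynomial $H$ (Example 5.1). The usual reason is that there is a continuum of adjoint arcs. Accordingly, the theory of abnormal problems [1, 3] gives index bounds, or inequalities involving a whole set of multipliers. But $m>0$ is also possible when the adjoint arc is unique, as happens for $H=p^4$. In nonlinear programming, uniqueness of the multiplier yields the classical second-order condition [9]. One is led to ask whether Zeidan's theorem holds with uniqueness in place of controllability.

Our aim is to answer this question. The answer is no for $C^2$ Hamiltonians, and yes when the Hessians are Lipschitz. Between these classes it depends on $m$. The critical Hölder exponent $\theta_m$ of the Hessians satisfies

$$\theta_1=0,\qquad \theta_2\ge\frac14,\qquad \frac1{4000\,m^2\,3^m}\le1-\theta_m\le\frac{100\,m}{3^m}.\tag{1.1}$$

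For $m=1$ we find the critical modulus of continuity. For $m\ge2$ the base $3$ in (1.1) is sharp, but we do not determine the exact value of $\theta_m$.

The question reduces to one about a marginal function $\min_yK(\alpha,y)$ at a degenerate minimizer. Related regularity questions were studied for shadows of convex bodies by Kiselman [8], for whom Lipschitz second derivatives also play a role, and by Sedykh [11]. Second-order conditions for degenerate minimax problems appear in [5, Proposition 3.2] and [10] under a calmness hypothesis, which here would read $y=O(\alpha)$. We assume no such rate. The term that the accessory problem misses in our examples is akin to Kawasaki's envelope-like effect [7]. To our knowledge, neither (1.1) nor its finite-dimensional counterpart has appeared before.

Section 2 contains the hypotheses and an inequality for partially convex functions. The necessary conditions are proved in Section 3, and the counterexamples are constructed in Section 4. Section 5 treats optimal control problems.

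## 2 Preliminary Results

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes at $0$ and only there. A function is $C^{j,\omega}$ if its derivatives of order $j$ have modulus of continuity $C\omega$. For $\omega(s)=s^\theta$ we write $C^{j,\theta}$. The letters $c,C$ denote positive constants that may change from line to line. For arcs $x,p$ put
$$\hat x=(x(0),x(1)),\qquad \check p=(p(0),-p(1)).$$

Let $\bar x$ be admissible, let $\bar z=(\bar x,\bar p)\in W^{1,1}$, and set $M=\nabla\phi(\bar x(0),\bar x(1))$. A bar over $H$ or its derivatives denotes evaluation at $(t,\bar z(t))$. We use the following assumptions, for some $\varepsilon>0$.

**($\mathcal L$)** $L$ is $\mathcal L\times\mathcal B$-measurable, and $L(t,x,\cdot)$ is convex and lower semicontinuous for $|x-\bar x(t)|<\varepsilon$.

**($H_\omega$)** $H(t,\cdot)$ is $C^2$ on the ball $|z-\bar z(t)|<\varepsilon$. The functions $H,\nabla_zH,\nabla_z^2H$ are measurable in $t$ and integrable along $\bar z$. For some $k_0\in L^1$,
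$$|\nabla^2_zH(t,z)-\nabla_z^2H(t,z')|\le k_0(t)\,\omega(|z-z'|)$$
on that ball. The maps $\ell,\phi$ are $C^{2,\omega}$ near $(\bar x(0),\bar x(1))$, and $M$ is surjective.

**($H_\infty$)** The map $z(\cdot)\mapsto H_p(\cdot,z(\cdot))-\bar H_p$ is continuous at $\bar z$ from $L^\infty$ to $L^\infty$.

**Definition 2.1.** An arc $p$ with $\|p-\bar p\|_\infty<\varepsilon$ is an *adjoint arc* if, for some vector $\gamma$,
$$\dot{\bar x}=H_p(t,\bar x,p),\qquad-\dot p=H_x(t,\bar x,p),\qquad \check p=\nabla\ell(\bar x(0),\bar x(1))+M^T\gamma .$$
If $\bar p$ is an adjoint arc, with vector $\bar\gamma$, then $\bar z$ is a *normal extremal*.

Our substitute for controllability is

**(U)** $\bar p$ is isolated, in the uniform norm, among the adjoint arcs.

Put $A=\bar H_{px}$, $R=\bar H_{pp}\ge0$, $P=\bar H_{xx}$, and let $\Gamma$ be the Hessian of $\ell+\bar\gamma\cdot\phi$ at $(\bar x(0),\bar x(1))$. The *accessory problem* of [12] is to minimize
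$$J_2(\eta,v)=\frac12\hat\eta\cdot\Gamma\hat\eta+\frac12\int_0^1(v\cdot Rv-\eta\cdot P\eta)\,dt$$
over $(\eta,v)\in W^{1,1}\times L^\infty$ satisfying
$$\dot\eta=A\eta+Rv,\qquad M\hat\eta=0.\tag{2.1}$$
The *order of abnormality* is $m=\dim\mathcal N$, where
$$\mathcal N=\{q:\ -\dot q=A^Tq,\ \ Rq=0,\ \ \check q\perp\ker M\}.$$
By [12, Remark 2.3], the controllability hypothesis of that paper is the condition $m=0$.

The following finite-dimensional objects decide whether a minimizer satisfying (U) can have a negative accessory functional.

**Definition 2.2.** An *$(m,\omega)$-mask* is a $C^{2,\omega}$ function $K(\alpha,y)$, defined near the origin of $\mathbb R\times\mathbb R^m$ and convex in $y$, such that

(i) $K$, $\nabla K$ and $\nabla^2K$ vanish at the origin;

(ii) $K(0,y)>0$ for $y\ne0$;

(iii) for some $c>0$ and all small $\alpha$ there are points $y(\alpha)$, tending to $0$ with $\alpha$, such that $K(\alpha,y(\alpha))\le-c\alpha^2$.

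Given a mask, restrict $y$ to a small closed ball and put
$$h(y)=K(0,y),\qquad g(y)=-K_\alpha(0,y),\qquad D(r)=\{y:h(y)\le r^2\}.$$
For small $r$, the convex set $D(r)$ contains the ball of radius $r$ about $0$. By (ii), its diameter tends to $0$ with $r$.

**Lemma 2.1.** *Let $K$ be an $(m,\omega)$-mask.*

(a) *For every small $r>0$ there is $y\in D(r)$ with $g(y)\ge cr$.*

(b) *For $y,z$ near $0$ and $0<\sigma\le1$,*
$$\big|g(z+\sigma(y-z))-g(z)-\sigma(g(y)-g(z))\big|^2\le C\,\omega(\sigma|y-z|)\,\big(\sigma h(y)+h(z)\big).$$

*Proof.* Taylor's formula gives $K(\alpha,y)=h(y)-\alpha g(y)+\alpha^2\kappa_\alpha(y)$. Here $\kappa_\alpha(y)\to0$ as $(\alpha,y)\to0$, and $\kappa_\alpha$ has modulus $C\omega$ uniformly in $\alpha$.

For (a). If $h(y(r))\le r^2$, take $y=y(r)$ and use (iii). Otherwise take $y$ on the segment $[0,y(r)]$ with $h(y)=r^2$. Convexity gives $K(r,y)\le o(r^2)$, so $g(y)\ge r-o(r)$.

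For (b). Let $d=|y-z|>0$ and $\Delta f=\sigma f(y)+(1-\sigma)f(z)-f(z+\sigma(y-z))$. Concavity of $\omega$ gives
$$|\Delta\kappa_\alpha|\le C\sigma\omega(d)+C\omega(\sigma d)\le C\omega(\sigma d).$$
Since $\Delta K(\pm\alpha,\cdot)\ge0$, we obtain
$$|\alpha|\,|\Delta g|\le\Delta h+C\alpha^2\omega(\sigma d).$$
If $\Delta h=0$, let $\alpha\to0$. Otherwise take $\alpha^2=\Delta h/\omega(\sigma d)$. This value is $O(d)$, hence admissible, because $\Delta h\le C\sigma d^2$ and $\omega(\sigma d)\ge c\sigma d$. Thus $|\Delta g|^2\le C\omega(\sigma d)\Delta h$, and $\Delta h\le\sigma h(y)+h(z)$. ∎

## 3 Necessary Conditions for (P)

**Theorem 3.1.** *Let $\bar z$ be a normal extremal of order $m$ satisfying $(\mathcal L)$, $(H_\omega)$ and* (U). *Suppose that $\bar x$ is a local minimizer in the $W^{1,1}$ norm, or that it is a local minimizer in the $W^{1,\infty}$ norm and $(H_\infty)$ holds. Then $J_2\ge0$ on the solutions of* (2.1) *in each of the following cases:*

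(a) *$m=1$ and $\omega(s)=o(\log^{-2}(1/s))$ as $s\to0$;*

(b) *$m\ge1$ and $\omega(s)=s^\theta$, with $0\le1-\theta\le1/(4000\,m^2\,3^m)$.*

**Remark 3.1.** The case $m=0$ is [12, Theorem 3.1]. Hence, for Lipschitz Hessians, (U) replaces controllability whatever the value of $m$.

Condition (U) holds if $H(t,\bar x(t),\cdot)$ is strictly convex, or if $L(t,\bar x(t),\cdot)$ is differentiable at $\dot{\bar x}(t)$, for $t$ in a set of positive measure. Indeed, two adjoint arcs then agree at some time, and the Hamiltonian system has unique solutions.

The theorem follows from three propositions. The first is a saddle point reduction, in the spirit of [2], applied to a penalized action.

**Proposition 3.1.** *Let $m\ge1$, let $\omega$ be any modulus, and assume the hypotheses of Theorem 3.1 other than* (a) *and* (b). *If $J_2(\eta,v)<0$ for a solution of* (2.1), *then an $(m,\omega)$-mask exists.*

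*Proof. Step 1: normalization.* Following [12, Section 3], put
$$I(x,p)=\ell(\hat x)+\int_0^1\big(p\cdot\dot x-H(t,x,p)\big)\,dt .$$
Suppose that $(x,p)$ is uniformly close to $\bar z$ and $\dot x=H_p(t,x,p)$. Then $I(x,p)=J(x)$ by $(\mathcal L)$. Moreover $x$ is close to $\bar x$ in $W^{1,1}$, and also in $W^{1,\infty}$ under $(H_\infty)$. Hence
$$I(x,p)\ge I(\bar x,\bar p)\quad\text{if }\ \dot x=H_p(t,x,p),\ \ \phi(\hat x)=0,\ \text{ and }\|(x,p)-\bar z\|_\infty\text{ is small}.\tag{3.1}$$
This is our only use of optimality and of $(\mathcal L)$.

Translate $\bar z$ to the origin. Subtract from $H$ its first-order Taylor polynomial along $\bar z$, and replace $\ell$ by $\ell+\bar\gamma\cdot\phi$ minus its first-order Taylor polynomial. By Definition 2.1 and integration by parts, this changes $I$ by a constant on admissible arcs. We may therefore assume
$$\bar z=0,\qquad\bar H=0,\qquad\nabla_z\bar H=0,\qquad\ell(0)=0,\qquad\nabla\ell(0)=0,\qquad\nabla^2\ell(0)=\Gamma.$$

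Parametrize $\{\phi=0\}$ near $0$ by a $C^{2,\omega}$ map $\psi$ with $\psi(0)=0$, such that $\Psi=\nabla\psi(0)$ is an isomorphism onto $\ker M$. Write $\hat\eta=\Psi a_0$. Let $B$ be a linear isometry from $\mathbb R^m$ onto $\{\check q:q\in\mathcal N\}$. Define
$$\mathcal A_\alpha(x,a,p)=\ell(\psi(a))+\frac N2|a-\alpha a_0|^2-\check p\cdot\psi(a)+\int_0^1\Big\{\frac{k(t)}2|x-\alpha\eta|^2-\dot p\cdot x-H(t,x,p)\Big\}dt .$$
Here $k(t)=1+\sup_{|z|<\varepsilon}|\nabla_z^2H(t,z)|$, which is integrable, and $N$ is a large constant. On a uniform neighborhood of the origin, $\mathcal A_\alpha$ is strictly convex in $(x,a)$ and concave in $p$.

*Step 2: a boundary value problem.* For small $(\alpha,y)$ we seek $(x,p,a,\lambda)$, with $\lambda\in\mathbb R^m$, such that
$$\begin{gathered}\dot x=H_p(t,x,p),\qquad-\dot p=H_x(t,x,p)-k(x-\alpha\eta),\\ \hat x=\psi(a)+B\lambda,\qquad\nabla_a\mathcal A_\alpha=0,\qquad B^T\check p=y.\end{gathered}\tag{3.2}$$
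By Gronwall's inequality, applied also to the variational equation, the solution of the differential equations is a $C^{1,\omega}$ function of $(x(0),p(0),\alpha)$ with values in $W^{1,1}$. Thus the second line of (3.2) is a square $C^{1,\omega}$ system in $(x(0),p(0),a,\lambda)$.

The homogeneous linearization at the origin is
$$\begin{gathered}\dot x=Ax+Rp,\qquad-\dot p=A^Tp+(P-k)x,\\ \hat x=\Psi a+B\lambda,\qquad(\Psi^T\Gamma\Psi+N)a=\Psi^T\check p,\qquad B^T\check p=0 .\end{gathered}$$
Integrating the derivative of $p\cdot x$ gives
$$\int_0^1\big(p\cdot Rp+x\cdot(k-P)x\big)dt+a\cdot(\Psi^T\Gamma\Psi+N)a=0.$$
Hence $x=0$, $a=0$, $\lambda=0$ and $p\in\mathcal N$. Then $B^T\check p=0$ forces $p=0$. By the implicit function theorem, (3.2) has a unique small solution, and it is $C^{1,\omega}$ in $(\alpha,y)$.

*Step 3: the reduced function.* Let $K(\alpha,y)=-\mathcal A_\alpha(x,a,p)$, evaluated at this solution. There the derivative of $\mathcal A_\alpha$ in $(x,a)$ is zero, so $(x,a)$ is the unique minimizer of $\mathcal A_\alpha(\cdot,\cdot,p)$ near the origin. The derivative in $p$ in a direction $q$ is $\check q\cdot(\hat x-\psi(a))=\lambda\cdot B^T\check q$. Therefore
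$$K_y=-\lambda,\qquad K_\alpha=Na_0\cdot(a-\alpha a_0)+\int_0^1k\,\eta\cdot(x-\alpha\eta)\,dt.\tag{3.3}$$
In particular $K$ is $C^{2,\omega}$, and $K$ and $\nabla K$ vanish at the origin.

If $(x',p',a',\lambda')$ is the solution for $(\alpha,y')$, then
$$\mathcal A_\alpha(x',a',p')\le\mathcal A_\alpha(x,a,p')\le\mathcal A_\alpha(x,a,p)+\lambda\cdot(y'-y).$$
So $K$ is convex in $y$.

For $q\in\mathcal N$, the quadruple $(0,q,0,0)$ solves the linearization of (3.2) with $\alpha=0$ and $y=B^T\check q$. Thus the $y$-derivatives of $x,a,\lambda$ vanish at the origin, and (3.3) gives $K_{yy}(0,0)=0$ and $K_{\alpha y}(0,0)=0$.

For $y=0$ we have $\|p\|_\infty=O(\alpha)$. Integration by parts, (2.1) and $R\ge0$ yield
$$\begin{aligned}-K(\alpha,0)&\le\mathcal A_\alpha(\alpha\eta,\alpha a_0,p)\\&=\frac{\alpha^2}2\hat\eta\cdot\Gamma\hat\eta+\int_0^1\Big(\alpha p\cdot Rv-\frac12p\cdot Rp-\frac{\alpha^2}2\eta\cdot P\eta\Big)dt+o(\alpha^2)\\&\le\alpha^2J_2(\eta,v)+o(\alpha^2).\end{aligned}$$
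Consequently $c_0:=\frac12K_{\alpha\alpha}(0,0)>0$.

*Step 4: uniqueness and optimality.* For $\alpha=0$, convexity of $H(t,0,\cdot)$ gives
$$K(0,y)\ge-\mathcal A_0(0,0,p)=\int_0^1H(t,0,p)\,dt\ge0 .$$
If $K(0,y)=0$, then $(x,a)=(0,0)$ by strict convexity, and (3.2) says that $p$ is an adjoint arc. For small $y$, condition (U) gives $p=0$, so $y=0$.

It follows that, for small $\alpha$, the minimum of $K(\alpha,\cdot)$ over a fixed small ball is attained at an interior point $y(\alpha)$, and $y(\alpha)\to0$. At that point $\lambda=0$, so $\phi(\hat x)=0$. Dropping the two penalty terms and using (3.1), we get
$$-K(\alpha,y(\alpha))\ge I(x,p)\ge0.$$
Hence $K-c_0\alpha^2$ is a mask. ∎

**Proposition 3.2.** *If $\omega(s)=o(\log^{-2}(1/s))$, there is no $(1,\omega)$-mask.*

*Proof.* Suppose there is one. For large $k$ let $r_k=2^{-k}$, let $w_k$ be the length of the interval $D(r_k)$, and let $b_k$ be the slope of the secant of $g$ over it.

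By Lemma 2.1(b), $g$ differs from this secant by at most $Cr_k\omega(w_k)^{1/2}=o(r_k)$ on $D(r_k)$. Lemma 2.1(a) and $g(0)=0$ then give $|b_k|w_k\ge cr_k$. Convexity of $h$ gives $w_{k+1}\ge w_k/4$. Thus
$$\epsilon_k:=\Big|\frac{b_{k+1}}{b_k}-1\Big|\le C\,\omega(w_k)^{1/2}\frac{r_k}{|b_k|w_k}\le C\,\omega(w_k)^{1/2}\to0 .$$
In particular $|b_k|\ge r_k^{1/4}$ for large $k$.

If $w_k\ge r_k^{1/2}$, the first bound gives $\epsilon_k\le Cr_k^{1/4}$. Otherwise $\omega(w_k)=o(k^{-2})$, and the second gives $\epsilon_k=o(1/k)$. So $\epsilon_k=o(1/k)$ in both cases, and $|b_k|\ge1/k$ for large $k$.

On the other hand, $g'(0)=0$ implies $|b_k|\le C\omega(w_k)$. Therefore $w_k\ge r_k^{1/2}$ for all large $k$. Then $\sum\epsilon_k<\infty$, and $b_k$ has a nonzero limit. This contradicts $|b_k|\le C\omega(w_k)\to0$. ∎

**Proposition 3.3.** *If $0\le1-\theta\le1/(4000\,m^2\,3^m)$, there is no $(m,s^\theta)$-mask.*

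*Proof.* Suppose there is one, and put $\delta=1/(6m)$ and $\Lambda=3+1/m$. Note that $\Lambda\theta>2+\theta$. We shall see that $g$ is almost constant on $\frac12D(r^\Lambda)$. We then move the point of Lemma 2.1(a) towards that set by a chain of homotheties, along which $g$ is almost affine.

*Step 1: a gradient bound.* Let $y\in D(s)$, $\varrho=s^{2/(2+\theta)}$ and $|u|\le\varrho$. Then $h(u)\le Cs^2$ and $|g(u)|\le C\varrho^{1+\theta}\le Cs$. Apply Lemma 2.1(b) with $\sigma=\frac12$ to the pairs $(y,u)$ and $(y,0)$. This gives
$$|g(y/2+u/2)-g(y/2)|\le Cs.$$
By Taylor's formula, $|\nabla g(y/2)|\le Cs/\varrho=Cs^{\theta/(2+\theta)}$. Taking $s=r^\Lambda$, we obtain
$$h\le r^6\quad\text{and}\quad|\nabla g|=o(r)\qquad\text{uniformly on }\tfrac12D(r^\Lambda).\tag{3.4}$$

*Step 2: the choice of $r$.* By John's theorem [6], there are a point $c(r)$ and a centered ellipsoid $E(r)$ with
$$c(r)+E(r)\subset D(r)\subset c(r)+mE(r).$$
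Let $\Pi(r)$ be the product of the numbers $\log(1/a)$, where $a$ runs over the semiaxes of $E(r)$. These semiaxes tend to $0$ and are at least $r/m$. So $1\le\Pi(r)\le(2\log(1/r))^m$ for small $r$. It follows that $\Pi(r^\Lambda)\le2\Lambda^m\Pi(r)$ for infinitely many $r$ of the form $\exp(-\Lambda^j)$. From now on $r\to0$ through these values.

Put $F=2mE(r)$, $E=\frac12E(r^\Lambda)$ and $z_0=\frac12c(r^\Lambda)$. Then
$$z_0+E\subset\tfrac12D(r^\Lambda)\subset D(r),\qquad E\subset D(r)-D(r)\subset F .$$
List the semiaxes of $F$ and $E$ in decreasing order as $e^{-u_i}$ and $e^{-U_i}$. Then $u_i\le U_i$, $u_1\to\infty$, and for small $r$
$$\prod_{i=1}^m\frac{U_i}{u_i}\le3\Lambda^m.\tag{3.5}$$

*Step 3: intermediate scales.* Define $S(v)=\sum_i(\min\{U_i,v\}-\min\{u_i,v\})\ge0$, and let $\mathbb B$ be the unit ball. We claim that
$$F\subset2^{m/2}e^{S(v)}\,(E+e^{-v}\mathbb B).\tag{3.6}$$
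Write $E=T_E^{1/2}\mathbb B$ and $F=T_F^{1/2}\mathbb B$, with $0<T_E\le T_F$. The eigenvalues of $(T_E+e^{-2v})^{-1}(T_F+e^{-2v})$ are at least $1$. Each is therefore bounded by their product, which is at most $2^me^{2S(v)}$. Thus $T_F\le2^me^{2S(v)}(T_E+e^{-2v})$. Comparing support functions proves (3.6).

Direct integration and (3.5) give
$$\int_0^\infty S(v)\,\frac{dv}{v^2}=\sum_i\log\frac{U_i}{u_i}\le\log(3\Lambda^m).$$
So the set where $S(v)>(1-3\delta)v$ has $dv/v$-measure at most
$$(1+1/m)\log(3\Lambda^m)\le\log(36e^{1/3}3^m)<\log(54\cdot3^m).$$
Starting from $v_0=u_1$, we can therefore choose $v_{k+1}\in[v_k/\delta,\ 54\cdot3^mv_k/\delta]$ outside this set. The hypothesis on $\theta$ then gives
$$S(v_{k+1})\le(1-3\delta)v_{k+1},\qquad(1-\theta)v_{k+1}\le\delta v_k/2.\tag{3.7}$$

Set
$$\rho_k=e^{-v_k},\qquad\beta_k=(\rho_k/\rho_0)^{1-\delta},\qquad\sigma_k=\beta_{k+1}/\beta_k .$$
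Then $\beta_k\ge\rho_k^{1-\delta}$, $\sigma_k\rho_k\ge\rho_{k+1}$ and $\sigma_k\le\rho_{k+1}^{1-2\delta}$. Since $v_k\ge6^kv_0$, we have $\sum_k\rho_k^{\,b}=o(1)$ for each fixed $b>0$. By (3.6) and (3.7),
$$\sigma_kF\subset\epsilon_k(E+\rho_{k+1}\mathbb B),\qquad\text{where }\epsilon_k=2^{m/2}\rho_{k+1}^\delta\ \text{ and }\ \sum_k\epsilon_k\le1.\tag{3.8}$$

*Step 4: the chain.* Take $y_0\in D(r)$ with $g(y_0)\ge cr$. Then $|y_0-z_0|\le\rho_0$. Given $y_k,z_k\in D(r)$, put
$$y_{k+1}=z_k+\sigma_k(y_k-z_k).$$
By (3.8) there is $z_{k+1}\in z_k+\epsilon_kE$ with $|y_{k+1}-z_{k+1}|\le\rho_{k+1}$. All the $z_k$ lie in $z_0+E$, where (3.4) holds.

Let $N$ be the last index with $\rho_N\ge r^2$. It exists because $\rho_0\ge r$, and $N=O(\log(1/r))$. Convexity gives $h(y_{k+1})\le\sigma_kh(y_k)+r^6$. As $\beta_k\ge r^2$ for $k\le N$, it follows that
$$h(y_k)\le\beta_k(r^2+Nr^4)\le2\beta_kr^2\qquad(k\le N).$$

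Put $Q_k=(g(y_k)-g(z_k))/(\beta_kr)$. Let $k\le N$, and let $\sigma\le1$ satisfy $\sigma\rho_k\ge\max\{\rho_{k+1},r^2\}$. Then $h(z_k)\le\sigma\beta_kr^2$. Lemma 2.1(b) and (3.7) give
$$\Big|\frac{g(z_k+\sigma(y_k-z_k))-g(z_k)}{\sigma\beta_kr}-Q_k\Big|^2\le C\frac{(\sigma\rho_k)^\theta}{\sigma\beta_k}\le C\rho_{k+1}^{\theta-1}\rho_k^\delta\le C\rho_k^{\delta/2}.\tag{3.9}$$

For $k<N$, use (3.9) with $\sigma=\sigma_k$. We also have $|z_{k+1}-z_k|\le2\sigma_k\rho_k\le2\beta_{k+1}\rho_k^\delta$. Together with (3.4), this yields $|Q_{k+1}-Q_k|\le C\rho_k^{\delta/4}$. Moreover $Q_0\ge c-o(1)$ by (3.4). Hence $Q_N\ge c-o(1)$.

Finally use (3.9) with $k=N$ and $\sigma=r^2/\rho_N$. The point $y'=z_N+\sigma(y_N-z_N)$ satisfies
$$g(y')-g(z_N)\ge\tfrac c2\,\sigma\beta_Nr\ge\tfrac c2\,r^3 .$$
But $|y'-z_N|\le r^2$. So (3.4) and Taylor's formula give
$$|g(y')-g(z_N)|\le o(r)\,r^2+Cr^{2+2\theta}=o(r^3),$$
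a contradiction. ∎

*Proof of Theorem 3.1.* A negative value of $J_2$ would produce a mask, by Proposition 3.1. This is excluded by Proposition 3.2 in case (a) and by Proposition 3.3 in case (b). ∎

## 4 Counterexamples for (P)

We now show that Theorem 3.1 cannot be improved by much, even in the classical calculus of variations.

**Theorem 4.1.** *Suppose that one of the following holds:*

(a) *$m=1$ and $\omega(s)=\log^{-2}(1/s)$ for small $s$;*

(b) *$m=2$ and $\omega(s)=s^\theta$, with $0<\theta<1/4$;*

(c) *$m\ge3$ and $\omega(s)=s^\theta$, with $0<\theta<1-\min\{2^{2-m},\ 100\,m\,3^{-m}\}$.*

*Then there is an autonomous problem* (P) *in $\mathbb R^{m+1}$, with $\ell=0$ and constraints $x(0)=x(1)=0$, having these properties.*

(i) *$L$ is finite, $C^1$ and uniformly convex in $v$. The Hamiltonian is $C^{2,\omega}$ and strictly convex in $p$.*

(ii) *The arc $\bar x=0$ is the unique global minimizer. Its only adjoint arc is $\bar p=0$, and the order of abnormality is $m$.*

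(iii) *The accessory problem has value $-\infty$, and the Riccati equation $\dot W+A^TW+WA+WRW+P=0$ has no solution on $(0,1)$.*

We first construct the finite-dimensional part.

**Proposition 4.1.** *In each case of Theorem 4.1 there is a $C^{2,\omega}$ function $K_0$ near the origin of $\mathbb R\times\mathbb R^m$, convex in $y$, that satisfies conditions* (i) *and* (iii) *of Definition 2.2. Moreover $K_0(\alpha,0)=0$, and $|y(\alpha)|\le|\alpha|^c$ for some $c>0$.*

*Proof.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. In each case $K_0$ is a series of blocks, each convex in $y$.

For (a) and (b), take a smooth even convex function $\rho$ that vanishes on $[-\frac12,\frac12]$, with $\rho''$ compactly supported and large on $[1,2]$. Then
$$F(X,Y)=\rho(Y)-XY\big(1-\chi(X)\chi(Y)\big)$$
is convex in $Y$. It vanishes near the origin and for $Y=0$, and its derivatives of orders two and three are bounded. There is $C_0\ge1$ such that, whenever $XY\ge0$,
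$$F\le C_0|Y|,\qquad F\le0\ \text{ if }|Y|\le\tfrac12,\qquad F\le C_0|Y|-XY\ \text{ if }|X|\ge2.\tag{4.1}$$

*Case* (a). Put $s_j=j^{-2}2^{-j}$ and
$$K_0(\alpha,y)=\sum_{j\ge1}s_j^2\,F(j2^j\alpha,\,2^jy).$$
The second derivatives of the $j$th term are $j^{-2}F_{XX}$, $j^{-3}F_{XY}$ and $j^{-4}F_{YY}$. The first vanishes unless $1\le j2^j|\alpha|\le2$, which happens for at most one $j$. So the terms with $j>n$ contribute $O(n^{-2})$ to the Hessian, uniformly. The terms with $j\le n$ have third derivatives of total size $O(2^n)$. For two points at distance $s$, choose $2^n$ comparable to $s^{-1/2}$. This shows that $K_0$ is $C^{2,\omega}$.

Given a small $\alpha\ne0$, choose $k$ with $32C_0s_k\le|\alpha|<32C_0s_{k-1}$, and let $y(\alpha)=2^{-k}\operatorname{sign}\alpha$. By (4.1), the terms with $j<k$ are nonpositive, and the last bound in (4.1) applies for $j\ge2k$. Thus
$$K_0(\alpha,y(\alpha))\le C_02^{-k}\sum_{j\ge k}j^{-4}2^{-j}-|\alpha|2^{-k}\sum_{j\ge2k}j^{-3}\le2C_0s_k^2-\frac{|\alpha|s_k}8\le-\frac{|\alpha|s_k}{16}.$$
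Since $s_{k-1}\le8s_k$, the right side is at most $-c\alpha^2$. Also $|y(\alpha)|\le|\alpha|^{1/2}$.

*Case* (b). Choose $\theta<\theta'<1/4$, put $q_j=\exp(-2^j)$, and set
$$K_0(\alpha,y)=\sum_{j\ge1}q_j^{2+\theta'}F(\alpha/q_j,\ y_{j\bmod2}/q_j).$$
On bounded sets the $j$th term has $C^{2,\theta}$ norm $O(q_j^{\theta'-\theta})$, so the series converges in $C^{2,\theta}$.

If $2C_0q_j\le|\alpha|<2C_0q_{j-1}$, let $y_{j\bmod2}=\alpha q_j^{-\theta'}$ and let the other coordinate be $0$. Then $|y|=O(q_j^{1/2-\theta'})=o(q_{j-2})$, and $q_{j-2}\le|\alpha|^{1/4}$. By (4.1) all terms are nonpositive, and the $j$th is at most $-\alpha^2/2$.

*Case* (c). Each block now uses two coordinates, $y$ and $z$. It handles a range of $\log(1/|\alpha|)$ whose endpoints have ratio $\mu<3$. Its $y$-coordinate can be used again once $\log(1/|\alpha|)$ has grown by a factor slightly above $1/(1-\theta)$.

*Step 1: the block.* Fix smooth functions on $\mathbb R$ as follows.

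- $a>0$ is constant on $(-\infty,-2]$ and equals $1/\gamma$ on $[-1,\infty)$, where $\gamma(Y)=Y+5-e^{-Y}$. Thus $a(Y)\le\min\{1/4,1/Y\}$ for $Y>0$.
- $b$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$.
- $\kappa$ is constant on $(-\infty,-2]$ and on $[3,\infty)$, and is convex on $[-1,\infty)$. Also $\kappa(0)=0$ and $\kappa''>0$ on $[1,2]$. Thus $\kappa\le0$ on $[0,\infty)$.
- $\varrho$ is convex, is affine on $(-\infty,-3]$, and vanishes on $[0,\infty)$. Also $\varrho''\ge1$ on $[-2,-1]$.
- $\Phi$ is convex, vanishes on $(-\infty,\frac12]$, and has slope $1$ on $[1,\infty)$. Thus $0\le\Phi'\le1$.

Let $0<\tau\le q^3<1$ and $w=\tau^{2/3}/q$, so that $w\le q$. For scalars $\alpha,y,z\in[-1,1]$ write
$$Y=y/q,\qquad\zeta=\tau z/w=\tau^{1/3}qz,\qquad\xi=\alpha\chi(\alpha/q).$$
Then $|\zeta|\le q^2$ and $|\xi|\le2q$. Define
$$G_{\tau,q}(\alpha,y,z)=\tau^2\Phi\Big(a(Y)\frac{\zeta^2}{\tau^2}+Y\Big)-2\alpha\zeta+2\xi\zeta\,b(Y)+C_1\xi^2\kappa(Y)+C_2q^2\varrho(Y).$$
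The constants in Steps 2 and 3 do not depend on $\tau$ or $q$.

*Step 2: convexity in $(Y,\zeta)$.* Since $\gamma$ is positive and concave, $a(Y)\zeta^2$ is convex for $Y\ge-1$. It is also convex for $Y\le-2$. So every term of $G=G_{\tau,q}$ has a nonnegative Hessian outside the strips $1\le Y\le2$ and $-2\le Y\le-1$.

On the first strip $\Phi'=1$. There $G_{\zeta\zeta}=2a>0$ and
$$G_{YY}-\frac{G_{Y\zeta}^2}{G_{\zeta\zeta}}=-\frac{\gamma''}{\gamma^2}\zeta^2+\Big(2b''-\frac{4a'b'}a\Big)\xi\zeta+\Big(C_1\kappa''-\frac{2b'^2}a\Big)\xi^2 .$$
Because $\gamma''<0<\kappa''$, this is nonnegative once $C_1$ is large.

On the second strip $b$ is constant, and the Hessian of the first four terms is at least $\operatorname{diag}(-Cq^2,0)$. A large $C_2$ compensates for this.

*Step 3: regularity.* Let $f=a(y/q)z^2/w^2+y/q$. Its derivatives of order $i\le3$ are $O(w^{-2}q^{-i})$. Where $f\le1$ we have $Y\le1$, hence $a(Y)\ge c$ and $z^2\le Cw^2/q$. There $|\nabla f|\le C/(wq)$. Since $\Phi''=0$ on $[1,\infty)$, the third derivatives of $\tau^2\Phi(f)$ are $O(\tau^2(wq)^{-3})=O(1)$.

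The third derivatives of the next two terms of $G$ are also $O(1)$, because $\tau^{1/3}q\le q^2$. The sum of these first three terms vanishes near the origin.

The last two terms have the form $q^2F_1(\alpha/q,y/q)$. Here $F_1$ is fixed, has bounded derivatives of orders two and three, and vanishes at the origin together with its first two derivatives. Consequently $G$ satisfies Definition 2.2(i), $G(\alpha,0,0)=0$, and
$$\|G_{\tau,q}\|_{C^{2,\theta}}\le Cq^{-\theta}.\tag{4.2}$$

*Step 4: upper bounds.* If $y\ge0$ and $\alpha z\ge0$, the last four terms of $G$ have a nonpositive sum. For such points we therefore have
$$G\le\zeta^2+\tau^2Y,\qquad\text{and}\qquad G\le0\ \text{ if }y\le q/4\text{ and }|z|\le w.\tag{4.3}$$
Moreover, $a(Y)\le1/Y$ gives
$$G\le(\tau^2-\alpha^2)Y\qquad\text{if }Y\ge2\text{ and }\zeta=\alpha Y.\tag{4.4}$$

*Step 5: the parameters.* We need positive integers $d,d'$ with $d+d'=m$, and $\mu>1$, such that
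$$\frac3\mu>1+2\mu^{-d'},\qquad(1-\theta)\mu^d>1.\tag{4.5}$$
If $1-\theta>2^{2-m}$, take $d'=2$ and $\mu<2$ close to $2$.

If $1-\theta>100\,m\,3^{-m}$, take $\mu=3(1-1/m)$ and $d'=\lceil\log_3(8m)\rceil$. Then $3^{d'}<24m<3^m$, so $d\ge1$. From $(1-1/m)^m\ge1/4$ we get $\mu^{d'}\ge2m$ and $\mu^d>3^m/(96m)$. These imply (4.5).

Choose $\theta'>\theta$ with $(1-\theta')\mu^d>1$. Then choose $0<\delta\le1/3$ so small that
$$\frac1\mu-\frac13-2\delta>\frac23\mu^{-d'},\qquad6\delta<\mu-1,\qquad\mu(2-\delta)>2.\tag{4.6}$$
Put $\tau_j=\exp(-\mu^j)$ and $q_j=\tau_j^\delta$. Split the variable of $\mathbb R^m$ as $(y,z)\in\mathbb R^d\times\mathbb R^{d'}$, and define
$$K_0(\alpha,y,z)=\sum_{j\ge1}q_j^{\theta'}\,G_{\tau_j,q_j}(\alpha,\ y_{j\bmod d},\ z_{j\bmod d'}).$$
By (4.2) the series converges in $C^{2,\theta}$.

*Step 6: the test point.* Let $2\tau_j\le|\alpha|<2\tau_{j-1}$ with $j$ large. Set
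$$y_{j\bmod d}=q_j^{1-\theta'},\qquad z_{j\bmod d'}=\alpha\,\tau_j^{-1/3}q_j^{-1-\theta'},$$
and let all other coordinates be $0$. By (4.4), the $j$th term is at most $\tau_j^2-\alpha^2\le-\frac34\alpha^2$.

The choice of $\theta'$ and (4.6) give
$$|y|\le q_{j-d}/4,\qquad|z|\le|\alpha|\tau_j^{-1/3-2\delta}\le\tau_{j-d'}^{2/3}.$$
In particular $|(y,z)|\le|\alpha|^c$ for some $c>0$.

A block of index $i<j$ involves the nonzero coordinate of $y$ only if $i\le j-d$. It involves that of $z$ only if $i\le j-d'$. By (4.3), all these blocks are nonpositive. By (4.3) and (4.6), the blocks with $i>j$ contribute at most
$$\sum_{i>j}\big(\tau_i^{2/3}|z|^2+\tau_i^{2-\delta}\big)\le C\tau_j^{2(\mu-1)/3-4\delta}\alpha^2+C\tau_j^{\mu(2-\delta)}=o(\alpha^2).$$
Hence $K_0(\alpha,y,z)\le-\alpha^2/2$ for small $\alpha$. ∎

*Proof of Theorem 4.1.* Define $f$ by $f(0)=f'(0)=0$ and $f''(s)=e^{-1/s^2}$. The function $f(|y|)$ is smooth, is flat at $0$, and grows quadratically. Its Hessian is bounded and Lipschitz, and is positive definite for $y\neq0$.

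With $K_0$ from Proposition 4.1, take $\varepsilon_1$ small and put
$$K(\alpha,y)=C_4\big[\chi(\alpha/\varepsilon_1)\chi(|y|/\varepsilon_1)K_0(\alpha,y)+C_3f(|y|)\big].$$
For large $C_3$ this function is strictly convex in $y$ on all of $\mathbb R\times\mathbb R^m$. It has a bounded Hessian, satisfies Definition 2.2(i), and has $K(\alpha,0)=0$. Since $|y(\alpha)|\le|\alpha|^c$, we have $f(|y(\alpha)|)=o(\alpha^2)$. So we may choose $C_4$ such that
$$K(\alpha,y(\alpha))\le-\pi^2\alpha^2\qquad\text{for small }\alpha,$$
where $y(0)=0$.

Write $x=(x_0,x')$ and $p=(p_0,p')$ in $\mathbb R\times\mathbb R^m$. For a small $\epsilon>0$, let
$$H(x,p)=\tfrac12p_0^2+V(x_0)+K(x_0,p'),\qquad V(s)=\pi^2\epsilon^2\sin^2(s/\epsilon),$$
and let $L$ be the conjugate of $H$ in $p$. As $H$ is strictly convex and superlinear in $p$, the function $L$ is finite and $C^1$. It is uniformly convex in $v$ because $H_{pp}$ is bounded. This proves (i).

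Let $x$ be admissible, and put $\mathcal E=\int_0^1\dot x_0^2\,dt$ and $\alpha=\int_0^1x_0\,dt$. For each constant $y\in\mathbb R^m$ we have $\int_0^1y\cdot\dot x'\,dt=0$. Therefore
$$J(x)\ge\frac{\mathcal E}2-\int_0^1V(x_0)\,dt-\int_0^1K(x_0,y)\,dt.\tag{4.7}$$
Wirtinger's inequality for periodic functions gives
$$\int_0^1V(x_0)\,dt\le\pi^2\int_0^1x_0^2\,dt\le\pi^2\alpha^2+\mathcal E/4.$$
Also $\|x_0\|_\infty^2\le\mathcal E$. Expanding $K(\cdot,y(\alpha))$ about the mean value $\alpha$, we find
$$\int_0^1K(x_0,y(\alpha))\,dt=K(\alpha,y(\alpha))+o(\mathcal E)\le-\pi^2\alpha^2+o(\mathcal E)\qquad(\mathcal E\to0).$$
Hence $J(x)\ge\mathcal E/8$ for $\mathcal E\le\mathcal E_0$, where $\mathcal E_0>0$ does not depend on $\epsilon$.

For $\mathcal E>\mathcal E_0$, take $y=0$ in (4.7). This gives $J(x)\ge\mathcal E/2-\pi^2\epsilon^2\ge\mathcal E/8$ if $\epsilon$ is small. If $\mathcal E=0$, the integrand of $J$ is the conjugate of $K(0,\cdot)$ at $\dot x'$, which is positive unless $\dot x'=0$. So $\bar x=0$ is the unique global minimizer.

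By strict convexity, $\bar p=0$ is the only adjoint arc. With $e_0=(1,0,\dots,0)$ we have
$$A=0,\qquad R=e_0e_0^T,\qquad P=2\pi^2e_0e_0^T,\qquad\Gamma=0.$$
Thus $\mathcal N$ consists of the constant arcs orthogonal to $e_0$. This proves (ii).

For $\eta=e_0\sin\pi t$ and $v=\dot\eta$ we get $J_2=-\pi^2/4$, so the accessory problem has value $-\infty$. The entry $W_{00}$ of a solution of the Riccati equation satisfies $\dot W_{00}+W_{00}^2+2\pi^2=0$. It cannot exist on an interval longer than $1/\sqrt2$. This proves (iii). ∎

**Corollary 4.1.** *Let $\theta_m$ be the infimum of the $\theta\in(0,1]$ for which the conclusion of Theorem 3.1 holds for all problems of order $m$ satisfying its general hypotheses with $\omega(s)=s^\theta$. Then* (1.1) *holds. As $\theta\to1$, the least order of abnormality of a $C^{2,\theta}$ counterexample is*
$$\log_3\frac1{1-\theta}+O\Big(\log\log\frac1{1-\theta}\Big).$$

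*Proof.* Combine Theorems 3.1 and 4.1, and take logarithms. For $m\le2$ the upper bound on $1-\theta_m$ in (1.1) is trivial. ∎

## 5 Application to Optimal Control Problems

Let (C) be the problem of minimizing $\ell(\hat x)+\int_0^1g(t,x,u)\,dt$ subject to
$$\dot x=f(t,x,u),\qquad u(t)\in U,\qquad\phi(\hat x)=0.$$
Assume that $U$ is closed, and that $f,g$ are $\mathcal L\times\mathcal B$-measurable and continuous in $(x,u)$. The Hamiltonian is $\mathcal H=\sup_{u\in U}\{p\cdot f-g\}$.

**Theorem 5.1.** *Let $(\bar x,\bar u)$ be admissible for* (C), *and let $\bar z=(\bar x,\bar p)$ be a normal extremal for $H=\mathcal H$ satisfying $(H_\omega)$ and* (U). *Suppose that the supremum defining $\mathcal H$ is attained for $|z-\bar z(t)|<\varepsilon$, and that $\bar u(t)$ attains it at $\bar z(t)$. Suppose also that $(\bar x,\bar u)$ is optimal among the admissible pairs whose state is near $\bar x$ in $W^{1,1}$, or near $\bar x$ in $W^{1,\infty}$ with $(H_\infty)$ in force. Then $J_2\ge0$ on the solutions of* (2.1) *in cases* (a) *and* (b) *of Theorem 3.1.*

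*Proof.* It suffices to verify (3.1), and we argue as in [12, Proposition 5.1]. Given $(x,p)$ as in (3.1), select a measurable $u$ attaining the supremum along $(x,p)$. Differentiability of $\mathcal H$ gives $f(t,x,u)=\mathcal H_p(t,x,p)=\dot x$, and hence $g(t,x,u)=p\cdot\dot x-\mathcal H(t,x,p)$. So $(x,u)$ is admissible and has cost $I(x,p)$. Likewise $(\bar x,\bar u)$ has cost $I(\bar x,\bar p)$. ∎

The problems of Theorem 4.1 have the form (C), with $f=u$, $g=L$ and $U=\mathbb R^{m+1}$. Thus (1.1) also holds for (C).

**Example 5.1.** Minimize
$$\int_0^1\Big(\tfrac12u_0^2+\tfrac34|u_1|^{4/3}-\pi^2x_0^2\Big)dt$$
subject to $\dot x_0=u_0$, $\dot x_1=x_0^2+u_1$ and $x(0)=x(1)=0$. For $U=\mathbb R^2$,
$$\mathcal H=\tfrac12p_0^2+\tfrac14p_1^4+(\pi^2+p_1)x_0^2 .$$
The zero extremal has $m=1$, so [12, Theorem 5.2] gives no information about it. Condition (U) holds by strict convexity, and $J_2=-\pi^2/4$ for $\eta=(\sin\pi t,0)$ and $v=\dot\eta$. By Theorem 5.1, the zero arc is not a $W^{1,\infty}$ local minimizer.

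For $U=\mathbb R\times\{0\}$ the term $p_1^4/4$ disappears, and the accessory problem is unchanged. Now the zero arc is the only admissible one, hence optimal, and every small constant $(0,p_1)$ is an adjoint arc. So (U) cannot be omitted, even for polynomial Hamiltonians.
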